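# FedAvg with Covariate Shift: Local Updates Can Unlearn the Representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Collins, Hassani, Mokhtari and Shakkottai proved that Federated Averaging (FedAvg) recovers a shared linear representation exactly, with as few as two local updates per round. Their clients all have isotropic covariates. We determine how much of this guarantee survives when the client covariances are only close to the identity. For any fixed positive amount of covariate shift, we construct an instance on which FedAvg with $\tau\ge2$ local updates, started at the ground truth, moves to distance $\Omega(\min\{1,\kappa^{4/3}/\tau\})$ from it and never returns. Here $\kappa$ is the diversity condition number, which is assumed large. The bound holds with exact gradients and for every step size that the isotropic theorem allows. We prove a matching upper bound for the regular fixed points of FedAvg at small step sizes. At these fixed points, the worst-case excess risk after refitting the head is $\Theta(\tau^{-3/2})$.

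## 1 Introduction

Federated Averaging (FedAvg) [1] trains one model on data held by many clients. In each round, the clients take $\tau$ gradient steps on their own losses and a server averages the results. When the clients' data differ, local updates bias FedAvg away from the minimizer of the average loss. Yet the model it returns is often a good starting point for fine-tuning.

Collins et al. [2] explained this through representation learning. In multi-task linear regression with a shared subspace, they proved that FedAvg with any $\tau\ge2$ converges linearly to that subspace. Distributed gradient descent (D-GD), which is the case $\tau=1$, does not. Heterogeneity is what drives their result.

Their clients differ only in how labels depend on inputs: every input covariance is the identity. The proof uses this to show that local updates never add a component outside the true subspace. Real clients have different input distributions, and even identically distributed datasets have different empirical covariances. This leads to the question:

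> *How well does FedAvg learn the representation when the clients' covariances differ slightly?*

The answer depends on $\tau$ and on the diversity condition number $\kappa$ of [2]. Our contributions are:

- **A lower bound along the whole trajectory.** For arbitrarily small covariate shift, a single instance forces an error floor of order $\min\{1,\kappa^{4/3}/\tau\}$. It does so for all $\tau\ge2$ and all step sizes allowed in [2]. If $\tau\ll\kappa^{4/3}$, FedAvg started at the ground truth replaces a true feature by an almost orthogonal one, while D-GD keeps it.
- **A matching upper bound.** At small step sizes, every regular fixed point has error $O(\kappa^{4/3}/\tau)$, in all dimensions. Its excess risk after refitting the head is $O(\tau^{-3/2})$, with no diversity assumption. Both bounds are tight.
- **The number of local updates.** For fixed large $\kappa$ and these step sizes, $\Theta(1/\epsilon)$ local updates are necessary and sufficient to reach error $\epsilon$ from a warm start. Fitting the head first reduces this to $O(\log(\kappa/\epsilon))$.

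### 1.1 Related work

The closest work is [2], whose model and initial scaling we use. Related guarantees for isotropic covariates are known for alternating minimization [3], Reptile [4], and MAML and ANIL [5, 6]. Zhang et al. [7] identified biases in alternating minimization-descent under label noise and non-isotropic covariates, exhibited failures numerically, and corrected them by sample splitting and whitening. Our obstruction has a different source. Our gradients are exact, and the ground truth would be stationary if clients fitted their heads before updating the representation. We know of no earlier lower bound on the representation error of FedAvg under covariate shift.

The fixed-point bias of FedAvg is well studied for strongly convex losses [8, 9, 10]. There it vanishes with the step size and, to first order, grows with $\tau$. The bias studied here persists as the step size vanishes and shrinks with $\tau$. It persists because the curvature in the head scales inversely with the step size. A similar scaling has been observed for FedAvg on neural networks [11].

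Kumar et al. [12] showed that fine-tuning with a poorly fitted head distorts good features, and advocated fitting the head first. Chen et al. [13] studied this in personalized fine-tuning. We quantify how such distortion accumulates over rounds while diversity repairs it. The head-first schedule in Proposition 1 is taken from [3, 12]. Lemma 1 is a form of the balancedness identity for linear networks [14]. The idea that violations of this conservation law select an equilibrium appears in [15, 16].

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_\Sigma^2=x^\top\Sigma x$. The standard basis vectors are $e_j$, and $\mathcal O^{d\times k}$ is the set of matrices with orthonormal columns. The symbol $\mathbb E$ denotes the average over clients.

## 2 Problem Formulation

There are $M$ clients. Client $i$ has input covariance $\Sigma_i$ and regressor $B_*w_{*,i}$. The representation $B_*\in\mathcal O^{d\times k}$ is shared, and the head $w_{*,i}\in\mathbb R^k$ is not. The excess population loss of a model $(B,w)\in\mathbb R^{d\times k}\times\mathbb R^k$ is
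$$f_i(B,w)=\tfrac12\|Bw-B_*w_{*,i}\|_{\Sigma_i}^2 .$$
This is also the empirical loss on a noiseless dataset with empirical covariance $\Sigma_i$.

**FedAvg.** In round $t$, every client starts from $(B_t,w_t)$ and takes $\tau$ gradient steps of size $\alpha$ on $f_i$. The average of the resulting parameters is $(B_{t+1},w_{t+1})$. A *fixed point* is a model that one round leaves unchanged.

**Representation learning.** For $B$ of rank $k$, let $\Pi$ be the projector onto its column space, and let $N=I-B_*B_*^\top$. We measure $B$ by its principal angle distance and by its excess risk after refitting the head:
$$\operatorname{dist}(B,B_*)=\|N\Pi\|,\qquad \mathcal L(B)=\mathbb E\min_w f_i(B,w).$$

## 3 Main Results

The first two assumptions are those of [2]. The third replaces isotropy.

**Assumption 1 (Client normalization).** $\|w_{*,i}\|\le L$ for all $i$.

**Assumption 2 (Client diversity).** With $\bar w_*=\mathbb Ew_{*,i}$, we have $\mathbb E(w_{*,i}-\bar w_*)(w_{*,i}-\bar w_*)^\top\succeq\mu^2I$ for some $\mu>0$. Set $\kappa=L/\mu$.

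**Assumption 3 (Small covariate shift).** $\|\Sigma_i-I\|\le h\le 1/10$ for all $i$.

Suppose $h=0$, $\alpha B_0^\top B_0=I$, $w_0=0$, and the initial distance is $\delta_0<1$. Then [2, Theorem 1] gives linear convergence of the distance to zero for every $\tau\ge2$ and every $\alpha\le(1-\delta_0)/(4800\sqrt\tau L\kappa^2)$. Our first result keeps all of these conditions except $h=0$.

**Theorem 1 (FedAvg lower bound).** *For every $h\in(0,1/10]$ and $\bar\delta\in(0,1)$, there are $c,\kappa_0>0$ such that the following holds. For all $L>0$ and $\kappa\ge\kappa_0$, there is an instance with $d=4$ and $k=3$ that satisfies Assumptions 1–3 and has this property.*

*For each $\delta_0\in[0,\bar\delta]$ there is $\hat B_0\in\mathcal O^{4\times3}$ at distance $\delta_0$ from $B_*$, equal to $B_*$ if $\delta_0=0$, such that FedAvg started from $(\alpha^{-1/2}\hat B_0,0)$ satisfies*
$$\operatorname{dist}(B_t,B_*)\ \ge\ \min\Big\{\delta_0+c\,\alpha^2L^2\kappa^{-2/3}\,t,\ \ \bar\delta,\ \ \frac{c\,\kappa^{4/3}}{\tau}\Big\}$$
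*for all $\tau\ge2$, all $0<\alpha\le 1/(\sqrt\tau L\kappa^2)$ and all $t\ge0$. Moreover, $\mathcal L(B_t)\ge\frac13\mu^2\operatorname{dist}(B_t,B_*)^2$.*

**Local updates can destroy a perfect representation.** Take $h=0.01$, $\bar\delta=0.99$, $\delta_0=0$ and $2\le\tau\le c\kappa^{4/3}$. FedAvg starts at distance zero and eventually stays at distance at least $0.99$. On the same instance D-GD never moves, because the average gradient at initialization is zero. This reverses the comparison in [2].

**Smaller steps and early stopping do not help.** The step size affects only the time needed to reach the floor. With $\delta_0=\bar\delta$, the distance is at least $\min\{\bar\delta,c\kappa^{4/3}/\tau\}$ in every round.

Next we show that the exponent $4/3$ is the right one at fixed points. Some restriction on them is needed, since $(B,w)=(0,0)$ is always fixed.

**Definition 1 (Regular model).** For $\lambda>0$, a model is *$\lambda$-regular* if $\lambda I\preceq\alpha B^\top B\preceq\frac32I$, $\|Bw\|\le3L$ and $\operatorname{dist}(B,B_*)\le\frac12$.

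**Theorem 2 (Error at fixed points).** *There is an absolute constant $C$ such that the following holds. Fix an instance satisfying Assumptions 1–3, an integer $\tau\ge2$, and $\lambda>0$. For all sufficiently small $\alpha$, every $\lambda$-regular fixed point $(B,w)$ of FedAvg satisfies*
$$\operatorname{dist}(B,B_*)\le\frac{C\kappa^{4/3}}{\tau},\qquad \mathcal L(B)\le\frac{CL^2}{\tau^{3/2}} .$$
*The second bound does not require Assumption 2.*

Neither bound depends on $d$, $k$, $M$ or $\lambda$. Independence from $\lambda$ matters, because FedAvg makes $B$ ill-conditioned on our hard instance.

**Corollary 1 (Sharpness).** *Fix $h\in(0,1/10]$. There are $c,\kappa_0>0$ such that, for all $\kappa\ge\kappa_0$ and $\tau\ge2$, some instance satisfying Assumptions 1–3 and some $\lambda>0$ have the following property. For every $\alpha\le1/(\sqrt\tau L\kappa^2)$, FedAvg has a $\lambda$-regular fixed point with*
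$$\operatorname{dist}(B,B_*)\ge c\min\{1,\kappa^{4/3}/\tau\}.$$
*If $\kappa=\max\{\kappa_0,\tau^{3/4}\}$, this fixed point also has $\mathcal L(B)\ge cL^2\tau^{-3/2}$.*

Our last result is a finite-time guarantee. It allows each client to take $\tau_0\ge0$ gradient steps on the head alone before its $\tau$ joint steps. FedAvg is the case $\tau_0=0$.

**Proposition 1 (Finite-time guarantee).** *There are absolute constants $c,C>0$ such that the following holds under Assumptions 1–3. Let $\tau\ge2$ and $\alpha\le c/(\sqrt\tau L\kappa)$. Suppose $\alpha B_0^\top B_0=I$, $\sqrt\alpha\|NB_0\|_F\le\frac14$ and $w_0=0$. If $\epsilon\in(0,\frac12]$ and $2^{\tau_0}\tau\ge C\kappa^2/\epsilon$, then*
$$\operatorname{dist}(B_T,B_*)\le\epsilon\qquad\text{for}\qquad T=\Big\lceil\frac{3\log(1/\epsilon)}{\alpha^2\tau\mu^2}\Big\rceil .$$

The initialization in Theorem 1 with $\delta_0=\bar\delta=\frac14$ meets these conditions. So for fixed $h>0$ and large fixed $\kappa$, FedAvg needs $\Theta(1/\epsilon)$ local updates in the worst case, within the step sizes of Theorem 1. With the head fitted first, $\tau=2$ and $\tau_0=O(\log(\kappa/\epsilon))$ suffice.

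**Limitations.** Theorem 2 does not assert convergence to a fixed point. For trajectories, a gap remains between $\kappa^{4/3}$ in Theorem 1 and $\kappa^2$ in Proposition 1. The lower bound concerns worst-case instances and initializations in the stated range of step sizes. We have not optimized its dependence on $h$.

## 4 Intuitions and Proof Sketch

This section is informal. Complete proofs are in Appendix A.

**The step size drops out of the head update.** Put $U=\sqrt\alpha B$, $v=w/(\sqrt\alpha L)$, $\beta_i=B_*w_{*,i}/L$ and $\eta=\alpha^2L^2$. A local step becomes
$$g=\Sigma_i(Uv-\beta_i),\qquad (U,v)\leftarrow(U-\eta\,gv^\top,\ v-U^\top g).\tag{1}$$
While the head is being fitted, the residual $Uv-\beta_i$ is nonzero, and $\Sigma_i$ turns part of it out of the true subspace. This distorts $U$ once per round. After the head is fitted, each remaining step repairs $U$. Both effects are proportional to $\eta$, so their ratio depends on $\tau$ but not on $\alpha$.

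**Rare features become small.** Suppose a column of $U$ has squared norm $x$ and is needed by a fraction $\nu^2$ of the clients. These clients increase $x$ at rate $\nu^2/x$. Clients whose inputs are merely correlated with this feature use it briefly and then discard it, which decreases $x$ at rate $x$. So $x$ settles at order $\nu$.

**Small features distort rarer ones.** The users of the small column now need about $1/\nu$ steps to fit their heads. Their total distortion is therefore of order $\nu^2\cdot\nu^{-1}=\nu$. We aim it at a third feature, needed by a fraction $\nu^3$ of the clients. At tilt angle $\varphi$, these clients repair it with strength $\nu^3\tau\varphi$. The two effects balance at $\varphi\asymp\nu^{-2}/\tau$, and $\kappa\asymp\nu^{-3/2}$ gives $\kappa^{4/3}/\tau$.

**Longer cascades do no more harm.** At a fixed point, the balance between the two layers bounds the head's fitting error after $s$ steps by $O(1/s)$ in root mean square. It also limits how far the local models move outside the true subspace. We use the second fact before step $n$ and the first fact after it. This gives distance $O(\kappa(\sqrt n+\kappa/n)/\tau)$, and the best choice is $n\asymp\kappa^{2/3}$.

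## A Proofs of Main Results

### A.1 Preliminaries

We use the variables of (1) and omit the client index. The true local iterates from $(U,v_0)$ are $\tilde U_s,\tilde v_s,\tilde g_s$. The *frozen* iterates $v_s,g_s$ are obtained by setting $\eta=0$. We write $\Delta$ for a forward difference. Sums over $s$ run from $0$ to $\tau-1$ unless stated otherwise. Outside Section A.2, $c$ and $C$ denote positive absolute constants.

| Notation | Definition |
|---|---|
| $H$, $K$ | $\Sigma-I$ and $U^\top\Sigma U$ |
| $\bar v$, $\bar r$ | the best head $K^{-1}U^\top\Sigma\beta$ and its residual $U\bar v-\beta$ |
| $u_s$, $r_s$ | $U(v_s-\bar v)$ and $Uv_s-\beta=\bar r+u_s$ |
| $\Phi$, $\Gamma$ | $-\sum_sg_sv_s^\top$ and $\sum_s\lVert g_s\rVert$ |
| $\lVert X\rVert_{\mathbb E}$ | $(\mathbb E\lVert X\rVert^2)^{1/2}$ |
| $\delta$, $m$ | $\operatorname{dist}(U,B_*)$ and $\lVert\bar r\rVert_{\mathbb E}$ |

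Note that $U^\top\Sigma\bar r=0$ and $v_s-\bar v=(I-K)^s(v_0-\bar v)$.

**Lemma 1 (Balance).** $U^\top\Phi+\Phi^\top U=v_\tau v_\tau^\top-v_0v_0^\top-\sum_s\Delta v_s\Delta v_s^\top$.

*Proof.* Since $\Delta v_s=-U^\top g_s$, we have $U^\top\Phi=\sum_s\Delta v_sv_s^\top$. Expand $v_{s+1}v_{s+1}^\top-v_sv_s^\top$ and sum over $s$. ∎

**Lemma 2 (Freezing the representation).** *Let $\lambda\in(0,1]$. Suppose $\lambda I\preceq U^\top U\preceq\frac32I$, $\|r_0\|_\Sigma\le5$ and $\eta\tau\le c\lambda^2$. Then $\Gamma\le C\min\{\tau,\ \lambda^{-1}+\tau\|\bar r\|\}$, and*
$$\|\tilde U_\tau-U\|_F\le\frac{C\eta\Gamma}{\lambda^{1/2}},\qquad\|\tilde U_\tau-U-\eta\Phi\|_F\le\frac{C\eta^2\tau\Gamma}{\lambda^{5/2}},\qquad\|\tilde v_\tau-v_\tau\|\le\frac{C\eta\Gamma}{\lambda^2}.$$

*Proof.* The spectrum of $K$ lies in $[0.9\lambda,1.65]$, so $\|I-K\|\le1-\lambda/3$. Hence $\|u_s\|_\Sigma\le5(1-\lambda/3)^s$ and $\|r_s\|_\Sigma\le5$. This gives $\|g_s\|\le6$, $\|v_s\|\le7\lambda^{-1/2}$, and the bound on $\Gamma$.

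Put $E_s=\tilde U_s-U$, $\psi_s=\tilde v_s-v_s$ and $D=8\eta\Gamma\lambda^{-1/2}$. Then $D\lambda^{-3/2}\le48c$, and
$$\tilde g_s-g_s=\Sigma(U\psi_s+E_s\tilde v_s),\qquad\psi_{s+1}=(I-K)\psi_s-U^\top\Sigma E_s\tilde v_s-E_s^\top\tilde g_s .$$
Suppose $\|E_j\|_F\le D$ and $\|\psi_j\|\le1$ for all $j\le s$. For these $j$, we have $\|\tilde v_j\|\le8\lambda^{-1/2}$ and $\|\tilde g_j\|\le C$. The recursion then gives $\|\psi_j\|\le CD\lambda^{-3/2}\le1$ for all $j\le s+1$, if $c$ is small. Therefore $\|\tilde g_j\tilde v_j^\top-g_jv_j^\top\|_F\le CD\lambda^{-2}$ for $j\le s$, and
$$\Big\|E_{s+1}+\eta\sum_{j\le s}g_jv_j^\top\Big\|_F\le C\eta\tau D\lambda^{-2}\le D/8 .$$
Since $\eta\sum_{j\le s}\|g_j\|\|v_j\|\le7D/8$, we get $\|E_{s+1}\|_F\le D$. This closes the induction, and the case $s=\tau-1$ gives the three bounds. ∎

**Lemma 3 (Residuals).** *If $\delta\le\frac12$, then $\|N\bar r\|\ge0.8\|\bar r\|$ and $\|\bar r\|\le2\delta$. Under Assumption 2, $\delta\le\|N\Pi\|_F\le\kappa m$.*

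*Proof.* From $\Pi\Sigma\bar r=0$ we get $\|\Pi\bar r\|\le0.1\|\bar r\|$. Also $\|(I-N)(I-\Pi)\|=\delta$. Thus $\|(I-N)\bar r\|\le0.6\|\bar r\|$, which gives the first claim. Optimality of $\bar v$ gives $\|\bar r\|_\Sigma\le\|(I-\Pi)\beta\|_\Sigma$, which gives the second. Finally,
$$m^2\ge\mathbb E\|(I-\Pi)\beta\|^2\ge\kappa^{-2}\|(I-\Pi)B_*\|_F^2=\kappa^{-2}\|N\Pi\|_F^2.\qquad∎$$

### A.2 Proof of Theorem 1

**The instance.** Fix angles $\arcsin\bar\delta=\theta_0<\theta_1<\theta_2<\theta_3<\pi/2$, and set
$$\gamma=h/4,\qquad\sigma=1-2\gamma,\qquad p=1/\lceil24/\gamma\rceil,\qquad\nu=1/\lfloor\kappa^{2/3}\rfloor .$$
In this section, constants depend only on $h$ and the four angles. This includes the constants in $O(\cdot)$ and $\Omega(\cdot)$. We choose $\kappa_0$ last, so $\nu$ is as small as needed.

Let $B_*=[e_1,e_2,e_3]$, $\xi_2=e_2$ and $\xi_3=\cos\theta_2\,e_3+\sin\theta_2\,e_4$. Put $J_{ij}=e_i\xi_j^\top+\xi_je_i^\top$. There are $M=4/(p\nu^3)$ clients of five types. Within each type, all combinations of signs occur equally often.

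| Type | Fraction | $\beta$ | $\Sigma/\sigma$ |
|---|---|---|---|
| $\mathsf S_{12}$ | $p$ | $\pm e_1$ | $I\pm\gamma J_{12}$ |
| $\mathsf S_{13}$ | $\nu$ | $\pm e_1$ | $I\pm\gamma J_{13}$ |
| $\mathsf S_{23}$ | $\nu^2$ | $\pm e_2$ | $I\pm\gamma J_{23}$ |
| $\mathsf R$ | $\nu^3$ | $\pm e_3$ | $I$ |
| $\mathsf A$ | the rest, at least $1/2$ | $\pm e_1$ | $I/\sigma$ |

The heads have norm $L$ and mean zero. Their covariance is at least $L^2\nu^3I\succeq L^2\kappa^{-2}I$, and $\|\Sigma-I\|\le3\gamma$. So Assumptions 1–3 hold.

Dividing all covariances by $\sigma$ and multiplying $\alpha$ by $\sigma$ leaves FedAvg unchanged. We therefore use the last column of the table as the covariances, which are also within $1/10$ of $I$. Accordingly,
$$U=\sqrt{\sigma\alpha}\,B,\qquad\eta=(\sigma\alpha L)^2,\qquad\eta\tau\le\kappa^{-4}\le\nu^6 .$$

**Reduction to four variables.** Consider states with $v=0$ and
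$$U=[\sqrt{x_1}\,z_1,\ \sqrt{x_2}\,z_2,\ \sqrt{x_3}\,z_3],\qquad z_1=e_1,\quad z_2=e_2,\quad z_3=\cos\varphi\,e_3+\sin\varphi\,e_4 .$$
We initialize at $x_1=x_2=x_3=\sigma$ and $\varphi_0=\arcsin\delta_0$.

A round preserves this form exactly. Negating $\beta$ negates the local head and leaves the local representation unchanged, so the averaged head is zero. Call $\operatorname{span}(e_1)$, $\operatorname{span}(e_2)$ and $\operatorname{span}(e_3,e_4)$ blocks 1, 2 and 3. Types $\mathsf A$ and $\mathsf R$ move only columns 1 and 3, respectively, and keep them in their blocks. Type $\mathsf S_{ij}$ moves only columns $i$ and $j$, within blocks $i$ and $j$. Changing the sign of $J_{ij}$ amounts to negating both block $j$ and column $j$. The off-block entries therefore cancel in the average.

For $\varphi\in[0,\pi/2]$, these states have
$$\operatorname{dist}(B,B_*)=\sin\varphi,\qquad\mathcal L(B)=\tfrac\sigma2L^2\nu^3\sin^2\varphi\ge\tfrac13\mu^2\sin^2\varphi.\tag{2}$$

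**The effect of each type.** Let $\Phi_j$ be column $j$ of a client's $\Phi$, and let $z_3^\perp=-\sin\varphi\,e_3+\cos\varphi\,e_4$. Define the client's *rates*
$$\dot x_j=2\sqrt{x_j}\,\langle z_j,\Phi_j\rangle,\qquad\dot\varphi=\langle z_3^\perp,\Phi_3\rangle/\sqrt{x_3}.$$
They depend only on its type. In the next two lemmas, all $x_j\in(0,1-\gamma]$ and $\varphi\in[0,\theta_3]$.

**Lemma 4.** *For type $\mathsf S_{ij}$, put $a=x_i$, $b=x_j$ and $\zeta=\gamma\langle\xi_j,z_j\rangle\in[\gamma\cos\theta_3,\gamma]$.*

*(a) $\frac{\min\{1,\tau a\}^2}{4a}-2\le\dot x_i\le\frac1a$.*

*(b) $-\frac ba\le\dot x_j\le\frac1b$.*

*(c) If $\tau b\le\gamma/10$, then $\dot x_j\ge\gamma\zeta^2b/4$.*

*(d) If $a\ge0.9$, and either $b\ge0.9$ or $\tau b\ge5/\zeta$, then $\dot x_j\le-\frac34\zeta^2b$.*

*(e) If $j=3$, then $\dot\varphi=\gamma\sin(\theta_2-\varphi)W$ with $\gamma\zeta\le W\le a^{-2}$. Also $W\ge\frac{\zeta n}{8b}\min\{1,nb\}$ for every positive integer $n$ with $2n\le\min\{\tau,\frac1{2a}\}$.*

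*Proof.* Take both signs positive and write $Uv_s=(1-\rho_s)e_i+\omega_sz_j$. Then
$$g_s=(\zeta\omega_s-\rho_s)e_i+\omega_sz_j-\gamma\rho_s\xi_j .$$
Starting from $(\rho_0,\omega_0)=(1,0)$, we get
$$\rho_{s+1}=(1-a)\rho_s+a\zeta\omega_s,\qquad\omega_{s+1}=(1-b)\omega_s+b\zeta\rho_s .$$
By induction, $\rho_s\in[0,1]$, $\omega_s\in[0,\zeta]$, and $\max\{\rho_s,\omega_s\}$ is nonincreasing. Summing the recursions gives $\sum\omega_s\le\zeta\sum\rho_s$ and $\sum\rho_s\le1/a+\zeta\sum\omega_s$. Hence
$$\sum_s(\rho_s+\omega_s)\le\frac2a,\qquad\omega_s=b\zeta\sum_{l<s}(1-b)^{s-1-l}\rho_l.\tag{3}$$
Lemma 1 gives
$$a\dot x_i=(1-\rho_\tau)^2-\sum_s(\Delta\rho_s)^2,\qquad b\dot x_j=\omega_\tau^2-\sum_s(\Delta\omega_s)^2=2b\sum_s(\zeta\rho_s-\omega_s)\omega_s.\tag{4}$$
The upper bounds in (a) and (b) follow at once.

(a) From $\rho_{s+1}\le(1-a)\rho_s+a\zeta^2$ we get
$$1-\rho_\tau\ge(1-\zeta^2)\big(1-(1-a)^\tau\big)\ge\tfrac12\min\{1,\tau a\}.$$
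Also $\sum(\Delta\rho_s)^2\le a^2\sum(\rho_s+\omega_s)\le2a$.

(b) We have $|\Delta\omega_s|\le b\zeta$ and $\sum|\Delta\omega_s|\le2b/a$. Thus $\sum(\Delta\omega_s)^2\le b^2/a$.

(c) Let $S=\sum\rho_s$. Since $\tau\ge2$ and $\rho_1=1-a\ge\gamma$, we have $S\ge1+\gamma$. Since $(1-b)^\tau\ge\frac12$, equations (3) and (4) give
$$\dot x_j\ge b\zeta^2\Big(\frac{S^2-S}2-2\tau bS^2\Big)\ge b\zeta^2S^2\Big(\frac\gamma{2(1+\gamma)}-\frac\gamma5\Big)\ge\frac{\gamma\zeta^2b}4 .$$

(d) Since $\Delta\omega_0=\zeta b$, it suffices by (4) to show $\omega_\tau\le\zeta b/2$. If $b\ge0.9$, use $\rho_s\le0.1$ for $s\ge1$ to get $\omega_\tau\le0.2\zeta$. If $\tau b\ge5/\zeta$, monotonicity of the maximum and (3) give $\omega_\tau\le2/(a\tau)\le\zeta b/2$.

(e) The formula for $g_s$ gives the identity with $W=b^{-1}\sum\rho_s\omega_s$. The term $s=1$ gives $W\ge\gamma\zeta$, and (3) gives $W\le4\zeta/a^2$. For $s<2n$, we have $\rho_s\ge1-sa\ge\frac12$. For $n\le s<2n$, equation (3) then gives $\omega_s\ge\frac\zeta4\min\{1,nb\}$. Sum over these $n$ indices. ∎

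**Lemma 5.** *For type $\mathsf A$, if $\gamma/2\le|x_1-\sigma|\le\gamma$, then $\dot x_1$ has the sign of $\sigma-x_1$ and $|\dot x_1|\ge\gamma/2$. For type $\mathsf R$,*
$$\max\Big\{0,\ \frac{\cos^2\theta_3\min\{1,\tau x_3\}^2}{4x_3}-1\Big\}\le\dot x_3\le\frac1{x_3},$$
$$\frac\tau2\sin\varphi\cos\theta_3\le-\dot\varphi\le\varphi\min\Big\{\tau^2,\frac\tau{x_3}\Big\}.$$

*Proof.* For type $\mathsf A$, let $q=1-x_1/\sigma$, so $\gamma/2\le|q|\le1/38$. Then $Uv_s=(1-q^s)e_1$ and $\dot x_1=\frac2\sigma\sum q^s(1-q^s)$. The sum differs from $q$ by at most $3q^2\le|q|/2$.

For type $\mathsf R$, we have $Uv_s=\omega_sz_3$ with $\omega_s=\cos\varphi\,(1-(1-x_3)^s)$. Lemma 1 gives $x_3\dot x_3=\omega_\tau^2-\sum(\Delta\omega_s)^2$. The increments are nonnegative, and their squares sum to at most $x_3$. This proves the bounds on $\dot x_3$. Finally, $-\dot\varphi=x_3^{-1}\sin\varphi\sum\omega_s$, where $x_3\cos\varphi\le\omega_s\le\min\{1,sx_3\}$ for $s\ge1$. ∎

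**An invariant region.** Let $\ell_2=\gamma/100$, $\ell_3=\ell_2^2\cos\theta_3$ and $y^\pm=x_3\pm\nu^3\varphi$. Let $\mathcal D$ be the set of states with
$$|x_1-\sigma|\le\gamma,\qquad\ell_2\nu\le x_2\le1-\gamma,\qquad y^-\ge\ell_3\nu,\qquad y^+\le1-\gamma,\qquad0\le\varphi\le\theta_3 .$$
It contains the initial state. On $\mathcal D$, we have $x_1\ge0.9$ and $\ell_3\nu\le x_j\le1-\gamma$ for all $j$.

Write $V_j=\mathbb E\dot x_j$ and $\mathbb E\dot\varphi=P-Q$. Here $P$ is the contribution of types $\mathsf S_{13}$ and $\mathsf S_{23}$, and $-Q$ is that of type $\mathsf R$. By Lemmas 4(e) and 5, there is a constant $c_1>0$ such that, on $\mathcal D$,
$$|P|=O(1),\qquad P\ge c_1\nu\ \text{ if }\varphi\le\theta_1,\qquad0\le Q\le\nu^3\varphi\min\{\tau^2,\tau/x_3\}.\tag{5}$$

**Lemma 6.** *A round started in $\mathcal D$ changes each coordinate by $O(\nu^5)$. Moreover,*
$$\Delta x_j=\eta\big(V_j+O(\nu^{5/2})\big)\quad(j=1,2),\qquad\Delta\varphi=\eta\big(P-Q+O(\nu^3(1+Q))\big),$$
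$$\Delta y^-\ge\eta\big(V_3-O(\nu^3)\big),\qquad\Delta y^+\le\eta\big(V_3+O(\nu^3)\big).$$

*Proof.* Apply Lemma 2 with $\lambda=\ell_3\nu$. Every type except $\mathsf R$ has $\bar r=0$, so $\Gamma=O(1/\nu)$. Type $\mathsf R$ has $\|\bar r\|=\sin\varphi$, so Lemma 5 gives $\Gamma=O(1/\nu+Q/\nu^3)$. Let $\Gamma_j$ be the sum of $\Gamma$ over the types that move column $j$, weighted by their fractions. Then $\Gamma_1,\Gamma_2=O(1/\nu)$ and $\Gamma_3=O(1+Q)$. All three are also $O(\tau)$.

Since $\eta\tau\le\nu^6$, column $j$ changes by
$$\Delta U_j=\eta\,\mathbb E\Phi_j+O(\eta\nu^{7/2}\Gamma_j),\qquad\|\Delta U_j\|=O(\eta\Gamma_j\nu^{-1/2})=O(\nu^{11/2}).$$
Passing to squared norm and angle adds second-order terms of size $O(\|\Delta U_j\|^2/x_j)=O(\eta\nu^4\Gamma_j)$. Hence
$$\Delta x_j=\eta\big(V_j+O(\nu^{7/2}\Gamma_j)\big),\qquad\Delta\varphi=\eta\big(P-Q+O(\nu^3\Gamma_3)\big).$$
In $\Delta y^\pm$, the term $\mp\eta\nu^3Q$ has the favorable sign and dominates all errors proportional to $Q$. The remaining terms other than $\eta V_3$ are $O(\eta\nu^3)$, by (5). ∎

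In particular, (5) and Lemma 6 give
$$2\eta Q\le\nu\varphi,\qquad\text{and}\qquad\Delta\varphi\ge\eta(P/2-2Q)\ \text{ if }\varphi\le\theta_1.\tag{6}$$

**Lemma 7.** *A round maps $\mathcal D$ into itself.*

*Proof.* The constraint $\varphi\ge0$ is preserved by (5) and (6) if $\varphi\le\theta_1$, and by the $O(\nu^5)$ step bound otherwise. For each other constraint, it suffices to show inward motion within $\nu^2$ of the bound.

*Both bounds on $x_1$.* Type $\mathsf A$ contributes at least $\gamma/4$ to $V_1$ in the direction of $\sigma$. By Lemma 4(a), the other types contribute at most $2(p+\nu)\le\gamma/8$ in absolute value.

*Upper bounds on $x_2$ and $y^+$.* Near these bounds, $x_2\ge0.9$ or $x_3\ge0.9$, respectively. Lemma 4(a), (b), (d) and Lemma 5 give, respectively,
$$V_2\le-\tfrac34p\gamma^2x_2+\nu^2/x_2=-\Omega(1),\qquad V_3\le-\Omega(\nu)+(\nu^2+\nu^3)/x_3=-\Omega(\nu).$$

*Lower bound on $x_2$.* Here $\ell_2\nu\le x_2\le2\ell_2\nu$. If $\tau x_2\le\gamma/10$, Lemma 4(a), (c) give $V_2\ge p\gamma^3x_2/4-2\nu^2=\Omega(\nu)$. Otherwise, Lemma 4(a), (b) give
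$$V_2\ge\nu\Big(\frac{\gamma^2}{800\ell_2}-4\ell_2\Big)-2\nu^2=\Omega(\nu).$$

*Lower bound on $y^-$.* Here $\ell_3\nu\le x_3\le2\ell_3\nu$. If $\tau x_3\le\gamma/10$, Lemmas 4(c) and 5 show that every contribution to $V_3$ is nonnegative, and that $\mathsf S_{13}$ contributes $\Omega(\nu^2)$. For the other case, Lemma 4(b) shows that, everywhere on $\mathcal D$, types $\mathsf S_{13}$ and $\mathsf S_{23}$ together contribute at least
$$-x_3(\nu/x_1+\nu^2/x_2)\ge-2\nu x_3/\ell_2.\tag{7}$$
So if $\tau x_3>\gamma/10$, Lemma 5 gives
$$V_3\ge\nu^2\Big(\frac{\gamma^2\cos^2\theta_3}{800\ell_3}-\frac{4\ell_3}{\ell_2}\Big)-\nu^3=\Omega(\nu^2).$$

*Upper bound on $\varphi$.* Near $\theta_3$, Lemma 4(e) gives $P\le-\Omega(\nu)$, and $Q\ge0$.

In every case the drift dominates the error in Lemma 6. ∎

**The tilt grows.** Put $\Lambda=\sqrt{c_1}/4$. We claim that there is a constant $c_2>0$ such that, along the trajectory,
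$$\varphi\le\bar\varphi:=\min\Big\{\theta_1,\frac{c_2}{8\nu^2\tau}\Big\}\quad\Longrightarrow\quad Q\le P/8.\tag{8}$$
If $\tau\le\Lambda/\nu$, this follows from (5), since $Q\le2\Lambda^2\nu=c_1\nu/8$.

Suppose $\tau>\Lambda/\nu$. Choose a constant $\Lambda'$ with $\Lambda\Lambda'\ge5/\gamma$ and $\Lambda'^2\ge4/(p\gamma^2)$. Whenever $x_2\ge\Lambda'\nu$, Lemma 4(a), (d) and Lemma 6 give
$$\Delta x_2\le\eta\big(-\tfrac34p\gamma^2x_2+\nu^2/x_2+O(\nu^{5/2})\big)\le-\tfrac14\eta p\gamma^2x_2 .$$
So the condition $x_2\le2\Lambda'\nu$ is preserved, and it holds from some round $t_1=O(\eta^{-1}\log(1/\nu))$ onward. By (7) and Lemma 5, $y^-$ falls by at most $O(\eta\nu)$ per round. Hence $x_3\ge\frac12$ for $t\le t_1$. Every round with $\varphi\le\theta_1$ is therefore in one of two cases.

- If $x_3\ge\frac12$, then (5) gives $P\ge c_1\nu/(2x_3)$.
- If $x_2\le2\Lambda'\nu$, apply Lemma 4(e) to $\mathsf S_{23}$ with $n=\lfloor1/(8\Lambda'\nu)\rfloor$. This $n$ is admissible, $n=\Omega(1/\nu)$, and $nx_3=\Omega(1)$. Thus $P=\Omega(\nu^2n/x_3)=\Omega(\nu/x_3)$.

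In both cases $P\ge c_2\nu/x_3$ for a constant $c_2>0$. Since $Q\le\nu^3\tau\varphi/x_3$, claim (8) follows.

Let $\varphi_*=(\theta_0/\theta_1)\bar\varphi$. If $\varphi_t\le\bar\varphi$, then (5), (6) and (8) give $\varphi_{t+1}\ge\varphi_t+c_1\eta\nu/4$. If $\varphi_t>\bar\varphi$, we use $\eta\le\nu^6/\tau=O(\nu\bar\varphi)$ to get
$$\varphi_{t+1}\ge\varphi_t-O(\eta)-2\eta Q\ge(1-O(\nu))\varphi_t\ge\varphi_* .$$
By induction,
$$\varphi_t\ge\min\{\varphi_0+c_1\eta\nu t/4,\ \varphi_*\}.$$
Now $\varphi_*=\min\{\theta_0,\Omega(\kappa^{4/3}/\tau)\}$, and the sine has slope at least $\cos\theta_0$ on $[0,\theta_0]$. Together with (2), this proves Theorem 1. ∎

**Proof of Corollary 1.** Take $\bar\delta=\frac14$ and $\theta_3=\pi/6$. Intersect $\mathcal D$ with $\{\varphi\ge\varphi_*\}$, and also with $\{x_2\le2\Lambda'\nu\}$ if $\tau>\Lambda/\nu$. The result is a nonempty compact convex subset of $\mathbb R^4$. Claim (8) holds at each of its points, so the argument above shows that a round maps it continuously into itself.

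Brouwer's theorem gives a fixed point in this set. It is $\ell_3\nu$-regular and has distance at least $\sin\varphi_*$. For $\kappa=\max\{\kappa_0,\tau^{3/4}\}$, this distance is $\Omega(1)$, and (2) gives $\mathcal L(B)=\Omega(L^2\kappa^{-2})=\Omega(L^2\tau^{-3/2})$. ∎

### A.3 Proof of Theorem 2

In the variables of (1), the $\lambda$-regular models form a compact set that does not depend on $\alpha$. Both error measures are continuous on it. The fixed-point equations $\mathbb E\sum\tilde g_s\tilde v_s^\top=0$ and $\mathbb E\tilde v_\tau=v_0$ are polynomial in $(U,v_0,\eta)$. Hence any limit of regular fixed points as $\alpha\to0$ is regular and satisfies
$$\mathbb E\Phi=0,\qquad\mathbb Ev_\tau=v_0.\tag{9}$$
It suffices to prove both bounds for regular solutions of (9). The theorem then follows by compactness, after doubling $C$.

Fix such a solution. Lemma 1 gives
$$\mathbb E\sum_s\Delta v_s\Delta v_s^\top=\mathbb E(v_\tau-v_0)(v_\tau-v_0)^\top\preceq\mathbb Ev_\tau v_\tau^\top.\tag{10}$$

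**Lemma 8.** *Let $S_n=\sum_{s<n}u_s$. There is an absolute constant $C_1$ such that, for $1\le n\le\tau$,*
$$\|S_n\|_{\mathbb E}\le C_1,\qquad\|u_n\|_{\mathbb E}\le C_1/n,\qquad\sum_s\|N\Delta u_s\|_{\mathbb E}^2\le\|Nr_\tau\|_{\mathbb E}^2 .$$

*Proof.* For the last bound, multiply (10) by $NU$ on the left and by its transpose on the right. Then take traces and use $N\beta=0$.

For the other two, diagonalize each client's $K$. Let $\chi_j\in(0,1.65]$ be its eigenvalues, and let $a_j$ be the coordinates of $v_0-\bar v$ in an orthonormal eigenbasis. For a function $F$, write $[F]=\mathbb E\sum_j\chi_ja_j^2F(\chi_j)$. Then $[1]=\mathbb E\|u_0\|_\Sigma^2\le\mathbb E\|r_0\|_\Sigma^2\le18$.

Put $T(\chi)=\min\{\tau,1/\chi\}$. For $\chi\in(0,1.65]$ and $1\le n\le\tau$, geometric sums give
$$\sum_{s<\tau}(1-\chi)^s\ge cT,\qquad\sum_{s<n}|1-\chi|^s\le CT,\qquad n|1-\chi|^n\le CT.\tag{11}$$
Multiply the equality in (10) by $(U^\top U)^{-1}$ and take traces. For every client, $0.9K^{-1}\preceq(U^\top U)^{-1}\preceq1.1K^{-1}$. Also $\Delta v_s=-K(I-K)^s(v_0-\bar v)$. We obtain
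$$\Big[\Big(\sum_s(1-\chi)^s\Big)^2\Big]\le\frac{11}9\Big[\sum_s(1-\chi)^{2s}\Big].$$
By (11) and Cauchy–Schwarz, $[T^2]\le C[T]\le C[T^2]^{1/2}[1]^{1/2}$. So $[T^2]\le C$. Finally,
$$\mathbb E\|S_n\|_\Sigma^2=\Big[\Big(\sum_{s<n}(1-\chi)^s\Big)^2\Big],\qquad\mathbb E\|u_n\|_\Sigma^2=\big[(1-\chi)^{2n}\big],$$
and (11) gives the first two bounds. ∎

We have $\mathcal L(B)\le L^2m^2$ and, under Assumption 2, $\delta\le\kappa m$ and $\kappa\ge1$. If $\tau m\le20C_1\delta$, both claims of the theorem follow. So assume $\tau m>20C_1\delta$.

Since $\|Nu_s\|\le\delta\|u_s\|$, Lemma 8 gives $\|Nu_s\|_{\mathbb E}\le m/10$ for $\tau/2\le s\le\tau$. By Lemma 3, for these $s$,
$$0.7m\le\|Nr_s\|_{\mathbb E}\le1.1m.\tag{12}$$
Take the Frobenius inner product of $\mathbb E\Phi=0$ with $NU$. This gives $\mathbb E\sum\langle\Sigma r_s,Nr_s\rangle=0$, that is,
$$\sum_s\|Nr_s\|_{\mathbb E}^2=-\mathbb E\sum_s\langle r_s,HNr_s\rangle .$$
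At least $\tau/3$ of the indices satisfy $s\ge\tau/2$, so the left side is at least $0.16\tau m^2$. On the right, substitute $r_s=\bar r+u_s$. The terms quadratic in $\bar r$ total at most $0.1\tau m^2$. The mixed terms total at most $m\|S_\tau\|_{\mathbb E}$. Therefore
$$0.06\,\tau m^2\le C_1m+\Big|\mathbb E\sum_s\langle u_s,HNu_s\rangle\Big|.\tag{13}$$

Split the last sum at an integer $n\in[1,\tau]$. The terms with $s\ge n$ contribute at most $\delta\sum_{s\ge n}C_1^2/s^2\le C\delta/n$. For the earlier terms, sum by parts:
$$\sum_{s<n}\langle u_s,HNu_s\rangle=\langle S_n,HNu_n\rangle-\sum_{s<n}\langle S_{s+1},HN\Delta u_s\rangle .$$
By Lemma 8, the first term contributes at most $C\delta/n$. By Cauchy–Schwarz, Lemma 8 and (12), the second contributes at most $C\sqrt n\,m$. Thus (13) yields
$$\tau m^2\le C\big(\sqrt n\,m+\delta/n\big)\qquad(1\le n\le\tau).\tag{14}$$

Take $n=\lceil\sqrt\tau\rceil$ and use $\delta\le1$. Then $\tau m^2\le C(\tau^{1/4}m+\tau^{-1/2})$, so $m\le C\tau^{-3/4}$. This proves the risk bound without Assumption 2.

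The distance bound is trivial if $\tau<\kappa^{2/3}$. Otherwise, take $n=\lceil\kappa^{2/3}\rceil$ in (14) and use $\delta\le\kappa m$. This gives $m\le C\kappa^{1/3}/\tau$, and hence $\delta\le C\kappa^{4/3}/\tau$. ∎

### A.4 Proof of Proposition 1

Let $Y=\|NU\|_F$ and $q=\eta\tau/(3\kappa^2)$. By assumption, $\eta\tau\kappa^2\le c^2$. We show by induction that the server's iterates satisfy, for $t\le T$,
$$\|U^\top U-I\|\le\tfrac14,\qquad\|Uv\|\le3,\qquad Y\le\tfrac13.\tag{15}$$

Under (15), $\delta\le2Y/\sqrt3\le\frac12$ and $\|I-K\|\le\frac12$. Each frozen step thus reduces the $\Sigma$-norm of the fitting error by at least half. Index the local steps from the end of the head-only phase. Then $\|r_0\|_\Sigma\le5$ and $\|u_s\|\le4.5\cdot2^{-\tau_0-s}$. By Lemma 3, $\Gamma\le C(2^{-\tau_0}+\tau Y)$.

Let $G=\mathbb E[\Sigma\bar r\bar v^\top]$. Then $\|\mathbb E\Phi+\tau G\|_F\le C2^{-\tau_0}$. Lemma 2 shows that the next iterate is
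$$U^+=U-\eta\tau G+Z,\qquad\|Z\|_F+\|U^+-U\|_F^2\le C\big(\eta2^{-\tau_0}+\eta^2\tau^2Y\big).\tag{16}$$
We have $U^\top G=0$. Lemma 3 also gives $\|G\|_F\le CY$ and
$$\langle NU,G\rangle=\mathbb E\langle\Sigma\bar r,N\bar r\rangle\ge(0.64-0.1)m^2\ge0.4\,Y^2/\kappa^2 .$$
For small $c$, it follows that $Y^+\le(1-q)Y+C_2\eta2^{-\tau_0}$ with $C_2$ absolute. Hence
$$Y_t\le\tfrac14(1-q)^t+\epsilon',\qquad\epsilon'=\frac{3C_2\kappa^2}{2^{\tau_0}\tau}.\tag{17}$$
By taking the constant $C$ in the proposition large, we make $\epsilon'/\epsilon$ as small as needed, and at most $1/12$. This preserves $Y\le\frac13$.

Since $U^\top G=0$, the right side of (16) also bounds the change in $U^\top U$, up to a constant. We have $T\le2\log(1/\epsilon)/q$. By (17), the total change up to any round $t\le T$ is at most
$$C\epsilon'\log(1/\epsilon)+C\eta\tau\kappa^2\big(1+\epsilon'\log(1/\epsilon)\big)\le\tfrac14 .$$

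Finally, $\tau\ge2$ gives $\|Uv_\tau\|\le\|U\bar v\|+\|u_\tau\|\le2.3$ for every client. By Lemma 2, $\|U^+v^+\|\le2.3+C\eta\tau\le3$. This closes the induction. At round $T$, (17) gives $Y_T\le\epsilon/3$, so the distance is at most $\epsilon$. ∎
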